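\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Off-Subspace Leakage Is Bounded by a Product of Two Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tang, Jiang, Karray, and Hu model in-context learning (ICL) as ridge regression on tasks that lie in a low-dimensional concept subspace. Their main theorem bounds the concept-estimation error, the off-subspace leakage, and the sensitivity to nuisance directions. Its proof solves the ridge equations block by block and estimates the resulting Schur-complement formulas. We prove the whole theorem without solving those equations. The ambient and concept-space ridge solutions differ by a vector orthogonal to an explicit subspace $V$. One inner product then shows that the leakage at a query $x$, for a task $w$, is at most $\dist(x,V)\dist(w,V)$. A single Gaussian estimate bounds both distances, for block-diagonal and near-block-diagonal covariances alike. The proof is self-contained and has explicit constants. It also extends the nuisance-sensitivity bound to a bound on the leakage in every direction.
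\end{abstract}

\section{Introduction}
\label{sec:introduction}
In-context learning (ICL) is the ability of a trained model to solve a task specified only by examples in its prompt \cite{brown2020}. On linear tasks, trained transformers can behave like least-squares or ridge estimators \cite{garg2022,akyurek2023}, which makes these estimators useful models of ICL. Tang et al.~\cite{tang2026} study ridge regression in $\R^d$ when the task vector lies in an $r$-dimensional \emph{concept subspace} that the learner does not know. They compare it with ridge regression restricted to that subspace, and call the difference between the two predictions \emph{off-subspace leakage}. Their Theorem~1 shows that the restricted estimator converges at a rate governed by $r$, and bounds the leakage in terms of the nuisance covariance and its coupling to the concept coordinates.

Their proof starts by computing the leakage exactly. The formula involves all four blocks of the sample covariance and the inverse of a $(d-r)\times(d-r)$ Schur complement, and most of this information is later discarded. This suggests a question: \emph{Can the leakage be bounded without being computed?}

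It can, because restricted ridge regression is a Galerkin approximation of ambient ridge regression. Let $G$ be the regularized Gram matrix, and let $V$ be the image of the concept subspace under $G$. The normal equations say that the two ridge solutions differ by a vector orthogonal to $V$. In a few lines this gives
\[
    |\text{leakage at }x|\le\dist(x,V)\,\dist(w,V).
\]
It remains to see that a given vector in the concept subspace is probably close to $V$. For this it is enough to exhibit one nearby point of $V$.

This paper makes three contributions. First, it isolates the two-distance inequality, which is deterministic and holds for every design and every positive penalty. Second, it derives from this inequality all of \cite[Theorem~1]{tang2026}, treating both covariance regimes at once and proving the two Gaussian facts that are needed. Third, it records two by-products: a leakage bound that is uniform over queries, and a version for minimum-norm least squares.

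\section{Related Work}
\label{sec:related}
\paragraph{In-context learning.}
The model and the theorem are due to Tang et al.~\cite{tang2026}. Theirs is the only earlier proof we know of, and Section~\ref{sec:comparison} says which of its ingredients we keep. Subspace structure also appears in the work of Kwon et al.~\cite{kwon2026} on training linear attention with low-rank task distributions, and of Vlontzos et al.~\cite{vlontzos2026} on population ridge regression with confounded features. Those papers address different questions from the finite-sample bound proved here.

\paragraph{Ridge regression and Gaussian matrices.}
Splitting the features into a low-dimensional part and a remainder is central to the analysis of overparameterized ridge regression by Tsigler and Bartlett~\cite{tsigler2023}. Mourtada and Rosasco~\cite{mourtada2022} give an elementary analysis of the expected risk under random design. Our two auxiliary Gaussian facts are classical, and sharper forms appear in \cite{laurent2000,davidson2001}. We prove the first by the usual Chernoff argument. For the second we adapt an argument of Sankar, Spielman, and Teng~\cite[Lemma~3.2 and Theorem~3.3]{sankar2006} to tall matrices, with a net in place of their random test direction.

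\paragraph{Galerkin methods.}
The orthogonality we use is the one behind C\'ea's lemma \cite{cea1964}. Bounding the error in a linear functional by a product of two approximation errors is the duality idea of Aubin~\cite{aubin1967} and Nitsche~\cite{nitsche1968}; see Giles and S\"uli~\cite{giles2002} for a survey. Lemma~\ref{lem:distance} is a finite-dimensional instance of that idea. Controlling ridge bias through the distance of the target from an image set is also familiar from approximate source conditions in inverse problems \cite{hofmann2006}.

Overall, the tools are old. Our contribution is to recognize leakage as a Galerkin error, which makes the block computation unnecessary.

\section{Concept-Subspace In-Context Learning via Orthogonality}
\label{sec:theory}
\subsection{Problem Formalization}
We use the model of \cite{tang2026}. Fix $1\le r\le d$, a positive definite $\Lambda\in\R^{d\times d}$, and an orthogonal matrix $[U\ U_\perp]$ with $U\in\R^{d\times r}$. Vector norms and distances are Euclidean.

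\begin{assumption}[Gaussian concept-subspace model]
\label{ass:model}
The inputs $x_1,\dots,x_M\sim\mathcal N(0,\Lambda)$, the query $x\sim\mathcal N(0,\Lambda)$, and the concept vector $\beta\sim\mathcal N(0,I_r)$ are independent. The task is $w=U\beta$, and the labels are $y_i=\langle w,x_i\rangle$.
\end{assumption}

Write
\[
    \Lambda_{11}=U^\top\Lambda U,\qquad
    \Lambda_{12}=\Lambda_{21}^\top=U^\top\Lambda U_\perp,\qquad
    \Lambda_{22}=U_\perp^\top\Lambda U_\perp,\qquad
    \kappa=\lambda_{\min}(\Lambda_{11})>0.
\]
The near-block-diagonal regime \textbf{(NBD)} is $\|\Lambda_{12}\|_{\op}\le\rho$, and the block-diagonal regime \textbf{(BD)} is its special case $\rho=0$. When $r=d$, empty blocks have norm and trace zero.

Let $X\in\R^{M\times d}$ have rows $x_i^\top$, and put $y=Xw$, $Z=XU$, and $T=XU_\perp$. The query has coordinates $z=U^\top x$ and $t=U_\perp^\top x$. For the demonstrations $\D=\{(x_i,y_i)\}_{i=1}^M$ and the penalty $\lambda=\lambda_0/M$ with $\lambda_0>0$, the ambient and concept-space ridge estimators are
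\begin{equation}
    \hat w_\D=(X^\top X+\lambda_0I_d)^{-1}X^\top y,\qquad
    \hat\beta_\D=(Z^\top Z+\lambda_0I_r)^{-1}Z^\top y.
\label{eq:ridge}
\end{equation}
As in \cite{tang2026}, the predictor is $f_\D(x)=\langle\hat w_\D,x\rangle$, and the leakage is the remainder in $f_\D(x)=z^\top\hat\beta_\D+\Delta_\D(x)$. In other words,
\begin{equation}
    \Delta_\D(x)=\langle h,x\rangle,\qquad h:=\hat w_\D-U\hat\beta_\D.
\label{eq:leakage}
\end{equation}

\subsection{Theoretical Analysis}
Define
\[
    G:=X^\top X+\lambda_0I_d,\qquad V:=\{GUb:\ b\in\R^r\}.
\]
The following lemma contains no probability. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Two-distance inequality]
\label{lem:distance}
For any $X$, any $\lambda_0>0$, and any $w=U\beta$ with $y=Xw$,
\[
    \|h\|\le\dist(w,V),\qquad
    |\Delta_\D(u)|\le\dist(u,V)\,\dist(w,V)\quad\text{for all }u\in\R^d.
\]
\end{lemma}

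Fix any numerical constant $a_0\ge4$. For $\delta\in(0,1)$, the rates of \cite{tang2026} are expressed through
\[
    L_\delta=r+\log\frac{a_0}{\delta},\qquad
    R_\perp(\delta)=\sqrt{\tr\Lambda_{22}}+\sqrt{\|\Lambda_{22}\|_{\op}\log\frac{a_0}{\delta}},\qquad
    \eta_M(\delta)=R_\perp(\delta)\sqrt{\frac{L_\delta}{M}}.
\]
Our constants are
\[
    K_0=6,\qquad K_\beta=\frac{32\lambda_0}{\kappa},\qquad
    K_\Delta=\max\Big\{\frac{16}{\sqrt\kappa},\frac{128}{\kappa}\Big\},\qquad
    K_\rho=\frac1{8\sqrt\kappa}.
\]
To state both regimes together, put
\[
    \tau:=\frac{R_\perp(\delta)}{\sqrt M}+K_\rho\rho,\qquad
    \eta:=\tau\sqrt{L_\delta}=\eta_M(\delta)+K_\rho\rho\sqrt{L_\delta}.
\]

\begin{theorem}[Estimation and leakage bounds of Tang et al., with explicit constants]
\label{thm:main}
Suppose that Assumption~\ref{ass:model} holds, $\|\Lambda_{12}\|_{\op}\le\rho$, and $M\ge K_0L_\delta$. There is an event of probability at least $1-\delta$ on which
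\begin{equation}
    \|\hat\beta_\D-\beta\|\le K_\beta\frac{\sqrt{L_\delta}}{M},\qquad
    |\Delta_\D(x)|\le K_\Delta\big(\|t\|+\tau\|z\|\big)\eta.
\label{eq:rates}
\end{equation}
On the same event,
\begin{equation}
\begin{aligned}
    |f_\D(x)-\langle w,x\rangle|
    &\le\|z\|\,\|\hat\beta_\D-\beta\|+|\Delta_\D(x)|\\
    &\le K_\beta\|z\|\frac{\sqrt{L_\delta}}{M}+K_\Delta\big(\|t\|+\tau\|z\|\big)\eta,
\end{aligned}
\label{eq:prediction}
\end{equation}
and
\begin{equation}
    |f_\D(x+v)-f_\D(x)|\le K_\Delta\,\eta\,\|v\|\qquad\text{for all }v\in\spn(U)^\perp.
\label{eq:invariance}
\end{equation}
\end{theorem}

\begin{remark}[Relation to the original statement]
For $\rho=0$ we have $\tau=R_\perp(\delta)/\sqrt M$ and $\eta=\eta_M(\delta)$, which gives the (BD) part of \cite[Theorem~1]{tang2026}. For general $\rho$, the quantities $\tau$ and $\eta$ are exactly the replacements in its (NBD) part, with $K_\rho'=K_\rho$. The original statement lets $K_0$, $K_\rho$, and $K'_\rho$ depend on $\Lambda_{11}$ and $\lambda_0$. Here $K_0$ is absolute, $\Lambda_{11}$ enters only through $\kappa$, and only $K_\beta$ depends on $\lambda_0$.
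\end{remark}

\subsection{Statistical Consequences}
Two further statements follow with almost no extra work.

\paragraph{(i) Leakage in every direction.}
Lemma~\ref{lem:distance} bounds the whole vector $h$, whereas Equation~\eqref{eq:invariance} concerns only its nuisance component.

\begin{corollary}[Uniform leakage bound]
\label{cor:uniform}
The event in Theorem~\ref{thm:main} can be chosen so that on it $\|\hat w_\D-U\hat\beta_\D\|\le K_\Delta\eta$. Then $|\Delta_\D(u)|\le K_\Delta\eta\|u\|$ for all $u\in\R^d$, including queries chosen after seeing the demonstrations.
\end{corollary}

\paragraph{(ii) Vanishing regularization.}
Since $K_0$, $K_\Delta$, and $K_\rho$ do not involve $\lambda_0$, the penalty can be sent to zero. Let $X^+$ be the Moore--Penrose inverse of $X$.

\begin{corollary}[Minimum-norm least squares]
\label{cor:ridgeless}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$,
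\[
    \|X^+y-w\|\le K_\Delta\eta,\qquad
    |\langle X^+y-w,x\rangle|\le K_\Delta\big(\|t\|+\tau\|z\|\big)\eta.
\]
\end{corollary}

\subsection{Comparison with the Original Proof}
\label{sec:comparison}
Tang et al.\ split $S=X^\top X/M$ into four blocks and set $A=S_{11}+\lambda I_r$. Their Lemma~1 solves the block system through the Schur complement $H=S_{22}+\lambda I_{d-r}-S_{21}A^{-1}S_{12}$, and obtains closed forms for $U_\perp^\top\hat w_\D$ and $\Delta_\D$. The proof of their theorem bounds $H^{-1}$, cancels that bound against the shrinkage of $\hat\beta_\D$, and estimates the remaining factors under (BD). It returns to the closed form to get nuisance stability, and then revisits the estimates under (NBD).

Our proof has no block system, no matrix $H$, and no closed form for the leakage. The block $S_{22}$ never appears. Their place is taken by the single line~\eqref{eq:energy}. The leakage bound and the stability bound become one inequality, evaluated at $u=x$ and at $u=v$, and the two covariance regimes need no separate treatment.

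We keep three ingredients from \cite{tang2026}: the shrinkage identity for $\hat\beta_\D$, the regression of nuisance coordinates on concept coordinates, and the conditional Gaussian estimate of $S_{21}A^{-1}a$. That vector is $T^\top Zb_a$ below, where it measures the offset from $Ua$ to a point of $V$. Up to constants, the two facts in Appendix~\ref{app:facts} are the ones that \cite{tang2026} quotes without proof. Thus Appendices~\ref{app:lemma} and~\ref{app:theorem} alone replace the proofs of both their Lemma~1 and their Theorem~1, as far as the theorem is concerned.

\section{Conclusion}
\label{sec:conclusion}
Off-subspace leakage is a Galerkin error, and it is bounded by the product of the distances from the query and the task to one $r$-dimensional subspace. Estimating these distances proves the theorem of Tang et al.\ in full. Like that theorem, our results concern noiseless linear regression. They make no claim about the activation-patching experiments in \cite{tang2026}.

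\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Auxiliary concentration facts}
\label{app:facts}
Let $\ell>0$. Each of the following holds with probability at least $1-e^{-\ell}$.
\begin{enumerate}
\item[(F1)] If $g\sim\mathcal N(0,\Sigma)$, then $\|g\|^2\le2\tr\Sigma+4\|\Sigma\|_{\op}\,\ell$.
\item[(F2)] If $M\ge6(r+\ell)$, then $Z^\top Z\succeq(\kappa M/16)I_r$.
\end{enumerate}
Both are standard. We derive them from $\mathbb E\,e^{s\chi_n^2}=(1-2s)^{-n/2}$ for $s<1/2$, so that nothing has to be quoted.

\begin{proof}[Proof of (F1)]
The case $\Sigma=0$ is trivial, so rescale to $\|\Sigma\|_{\op}=1$. Each eigenvalue $\mu_j\in[0,1]$ satisfies $(1-\mu_j/2)^{-1}\le1+\mu_j\le e^{\mu_j}$. Hence $\mathbb E\,e^{\|g\|^2/4}=\prod_j(1-\mu_j/2)^{-1/2}\le e^{(\tr\Sigma)/2}$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of (F2)]
Write $Z=F\Lambda_{11}^{1/2}$, where $F$ has independent standard Gaussian entries. It suffices to show that $\|Fv\|^2\ge M/16$ for all unit $v$. For a unit vector $u$, let $D_u=\dist(Fu,F(u^\perp))$. The standard Gaussian vector $Fu$ is independent of the subspace $F(u^\perp)$, which has dimension $r-1$ almost surely. So $D_u^2\sim\chi^2_{M-r+1}$.

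Let $N$ be a maximal set of unit vectors with mutual distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|N|\le3^r$. By maximality, every unit $v$ has $\langle u,v\rangle\ge1/2$ for some $u\in N$. Splitting $v$ along $u$ and $u^\perp$ gives $\|Fv\|\ge D_u/2$. By Markov's inequality for $e^{-D_u^2}$, the failure probability is at most
\[
    3^r\,\mathbb P\big(\chi^2_{M-r+1}<M/4\big)\le3^r\,e^{M/4}\,3^{-(M-r+1)/2}\le e^{1.7r-0.29M}\le e^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:distance}}
\label{app:lemma}
\begin{proof}
Equation~\eqref{eq:ridge} says that $G\hat w_\D=X^\top y$ and $U^\top GU\hat\beta_\D=U^\top X^\top y$. Hence $U^\top Gh=0$. As $G$ is symmetric, this means $h\perp V$, and so
\begin{equation}
    |\langle h,u\rangle|\le\|h\|\dist(u,V)\qquad\text{for all }u\in\R^d.
\label{eq:orthogonal}
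\end{equation}
Since $y=Xw$, we have $G\hat w_\D=Gw-\lambda_0w$. Thus $Gh+\lambda_0w=GU(\beta-\hat\beta_\D)$ lies in $V$ and is orthogonal to $h$. With $G\succeq\lambda_0I_d$, this gives
\begin{equation}
    \lambda_0\|h\|^2\le\langle h,Gh\rangle=-\lambda_0\langle h,w\rangle\le\lambda_0\|h\|\dist(w,V).
\label{eq:energy}
\end{equation}
So $\|h\|\le\dist(w,V)$, and Equation~\eqref{eq:orthogonal} gives the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:theorem}
\begin{proof}
Put $J=\Lambda_{21}\Lambda_{11}^{-1}$, so that $\|J\|_{\op}\le\rho/\kappa$, and write $T=ZJ^\top+\Xi$. The matrices $\Xi$ and $Z$ are jointly Gaussian and uncorrelated, so $\Xi$ is independent of $(Z,\beta,x)$. Its rows are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma=\Lambda_{22}-J\Lambda_{11}J^\top\preceq\Lambda_{22}$.

For $a\in\{\beta,z\}$, let $b_a=(Z^\top Z+\lambda_0I_r)^{-1}a$. The point $GUb_a=Ua+U_\perp T^\top Zb_a$ belongs to $V$, so
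\begin{equation}
    \dist(Ua,V)\le\|T^\top Zb_a\|\le\frac\rho\kappa\|Z^\top Zb_a\|+\|\Xi^\top Zb_a\|.
\label{eq:witness}
\end{equation}
Given $(Z,\beta,x)$, the vector $\Xi^\top Zb_a$ has law $\mathcal N(0,\|Zb_a\|^2\Sigma)$. Take $\ell=\log(a_0/\delta)$. Apply (F2) to $Z$, and apply (F1) to $\beta$ and, conditionally, to these two vectors. With probability at least $1-4\delta/a_0\ge1-\delta$,
\[
    Z^\top Z\succeq\frac{\kappa M}{16}I_r,\qquad
    \|\beta\|\le2\sqrt{L_\delta},\qquad
    \|\Xi^\top Zb_a\|\le2R_\perp(\delta)\|Zb_a\|\quad(a=\beta,z).
\]
Work on this event. Diagonalizing $Z^\top Z$ shows that
\[
    \|b_a\|\le\frac{16\|a\|}{\kappa M},\qquad
    \|Zb_a\|\le\frac{4\|a\|}{\sqrt{\kappa M}},\qquad
    \|Z^\top Zb_a\|\le\|a\|.
\]
Since $y=Z\beta$, we have $\beta-\hat\beta_\D=\lambda_0b_\beta$, so the first of these bounds proves the first half of Equation~\eqref{eq:rates}. The other two turn Equation~\eqref{eq:witness} into $\dist(Ua,V)\le c\tau\|a\|$, where $c=8/\sqrt\kappa$. As $w=U\beta$ and $x=Uz+U_\perp t$,
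\begin{equation}
    \dist(w,V)\le2c\eta,\qquad\dist(x,V)\le\|t\|+c\tau\|z\|.
\label{eq:distances}
\end{equation}

Now apply Lemma~\ref{lem:distance}, noting that $K_\Delta=2c\max\{1,c\}$. The choice $u=x$ gives the second half of Equation~\eqref{eq:rates}. The choice $u=v\in\spn(U)^\perp$ gives Equation~\eqref{eq:invariance}, because $f_\D(x+v)-f_\D(x)=\Delta_\D(v)$ and $\dist(v,V)\le\|v\|$. Equation~\eqref{eq:prediction} follows from $f_\D(x)-\langle w,x\rangle=z^\top(\hat\beta_\D-\beta)+\Delta_\D(x)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:uniform}}
\begin{proof}
On the event above, Lemma~\ref{lem:distance} and Equation~\eqref{eq:distances} give $\|h\|\le2c\eta\le K_\Delta\eta$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ridgeless}}
\begin{proof}
Let $E_n$ be the event of Corollary~\ref{cor:uniform} for $\lambda_0=1/n$. On $E_n$, Equation~\eqref{eq:prediction} holds and $\|\hat w_\D-w\|\le K_\beta\sqrt{L_\delta}/M+K_\Delta\eta$. Each $E_n$ has probability at least $1-\delta$, and hence so does the event that infinitely many of them occur. On that event, let $n\to\infty$ along those that occur. Then $\hat w_\D\to X^+y$ and $K_\beta\to0$, while $K_\Delta$, $\tau$, and $\eta$ stay fixed.
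\end{proof}

\end{document}
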